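\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{bussproofs}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\LK}{\mathbf{LK}}
\newcommand{\PRA}{\mathbf{PRA}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Nfull}{\mathfrak{N}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Qcal}{\mathcal{Q}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\up}{\mathit{up}}
\newcommand{\dn}{\mathit{down}}
\newcommand{\base}{\mathrm{base}}
\newcommand{\hgt}{\mathrm{ht}}
\newcommand{\Th}{\mathrm{Th}}
\newcommand{\arith}{\mathrm{ar}}

\title{Unavoidable Quantifiers in Primitive Recursive Proof Schemata}
\author{Claude}
\date{Autonomous unpublished manuscript}

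\begin{document}
\maketitle

\begin{abstract}
Proof schemata describe inductive proofs by recursion on numeric parameters, and their analysis aims at removing the quantifiers from cuts and induction invariants. We show that no bound on these quantifiers suffices for schemata whose terms are defined by primitive recursion. To every relational first-order sentence $\psi$ without equality we assign a Skolemized sequent that has a proof schema. For $k\geq 2$, it has a schema whose invariants nest at most $k$ quantifier blocks if and only if $\psi$ is equivalent to a sentence of this form. The same holds for quantifier rank. It follows that the hierarchies of invariants and of cuts are strict from the first level on, and that it is undecidable whether the quantified cuts of a schema can be eliminated. The sequents can be written in the language of primitive recursive arithmetic, using one free variable that is not a parameter. In particular, proof schemata cannot in general be translated into proofs by quantifier-free induction on parameters.
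\end{abstract}

\section{Introduction}

A proof by induction often depends on a lemma that is more complex than the theorem. The quantifiers of such a lemma hide the instances that Herbrand's theorem would display in pure logic. Proof schemata offer a way to recover these instances: the induction variable becomes a parameter, the proof becomes a recursively defined sequence of proofs, and witnesses can be named by recursively defined terms. A small example shows the effect.

\begin{example}\label{ex.intro}
Let $n$ be a parameter and consider the sequent
$$P(0,a),\ \forall i\forall x\,(P(i,x)\to P(s(i),f(x)))\ \vdash\ \exists x\,P(n,x).$$
Its obvious proof is an induction on $m$ with the invariant $\exists x\,P(m,x)$. Now define
$$F(0)=a,\qquad F(s(y))=f(F(y)).$$
Then the atom $P(m,F(m))$ can serve as the invariant, and the quantified cuts disappear.
\end{example}

The method schematic CERES \cite{DLRW13,LPW17,Lolic20,CLL21,LL25}, which grew out of the analysis of F\"urstenberg's proof in \cite{BHLRS08}, seeks such recursive descriptions for arbitrary schemata with Skolemized end-sequents. If all cuts of such a schema are quantifier-free, a Herbrand system can be computed from it \cite{LLM26}. Leitsch, Loli\'c and Mahler related the formalism to arithmetic. They showed that quantifier-free proof schemata correspond to quantifier-free primitive recursive arithmetic \cite{LLM24}. In \cite{LLM25} they stated translations in both directions between schemata with quantifiers and a calculus $\PRA$, which has quantifier-free induction on variables that are never strongly quantified. They named the completeness of the analysis as the step still missing for a Herbrand theorem for this part of arithmetic.

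One question lies behind both schematic cut-elimination and the translation into $\PRA$: how far can the lemmas of a proof schema be simplified, when all primitive recursive definitions are available? We show that in general they cannot be simplified at all. For every relational sentence $\psi$ without equality we construct a sequent $S_\psi$ that consists of universal hypotheses and has a proof schema. Theorem~\ref{thm.main} states that, for every class $\Qcal$ of quantifier patterns that contains $\forall\exists$ and is closed under subwords and duality,
\begin{center}
$S_\psi$ has a proof schema with invariants in $\Qcal$ \quad iff \quad $\psi$ is equivalent to a sentence in $\Qcal$.
\end{center}
The implication from left to right holds for smaller classes too. Thus the differences between the quantifier classes of first-order logic reappear as differences in provability, for end-sequents without strong quantifiers. We obtain strict hierarchies of invariants and of cuts (Theorem~\ref{thm.hierarchy}) and the undecidability of cut-eliminability (Corollary~\ref{cor.undec}). We also find that the translation into $\PRA$ in \cite[Lemma~1]{LLM25} fails in the generality stated there (Corollary~\ref{cor.pra}).

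These results concern the formalism of \cite{LLM25}. The lower bounds also allow simultaneous recursion, recursion over Skolem functions, the equality and successor axioms, and all true quantifier-free statements about parameters. They do not cover recursively defined predicates or the indexed variable classes of \cite{CLL21,LL25}.

For Peano arithmetic, the need for arbitrarily complex induction formulas follows from G\"odel's second incompleteness theorem, as Hetzl and Wong explain in \cite{HW17}. That argument measures arithmetical strength, and it is not available once all true statements about parameters are axioms. For schemata, Cerna and Leitsch \cite{CL14} gave an example whose refutation could not be expressed in the resolution calculus of \cite{DLRW13}. Our lower bounds apply to every schema of the given end-sequent, however it is found. The construction borrows two ideas. The sequent $S_\psi$ says that $\psi$ is preserved along a chain of structures, a principle which Kraj\'{\i}\v{c}ek \cite{Kra10} used for a form of interpolation in constant depth Frege systems. To keep recursive definitions from following the chain we use the binary tree argument of Paterson and Hewitt \cite{PH70}.

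\section{Schematic Language and Quantifier Patterns}

The language has one sort. Its variables are divided into \emph{parameters} and \emph{ordinary variables}, and only ordinary variables are quantified. Besides $0$, $s$ and $=$ there are \emph{free} function and predicate symbols, such as Skolem symbols, and \emph{defined} function symbols. The latter are introduced in finite groups $F_1,\ldots,F_d$ by equations
\begin{equation}\label{eq.rec}
F_j(\vec x,0)=h_j(\vec x),\qquad F_j(\vec x,s(y))=g_j(\vec x,y,F_1(\vec x,y),\ldots,F_d(\vec x,y)).
\end{equation}
Here $h_j$ and $g_j$ are terms in the displayed arguments, built from $0$, $s$, free symbols and previously defined symbols. The set of all defining equations is $\Ecal$. A defined symbol, term or sequent is \emph{arithmetical} if it involves no free symbol, either directly or through definitions. The arithmetical language with $d=1$ is the language of primitive recursive arithmetic.

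We measure formulas by the order in which their quantifiers are nested, as is done in finite model theory (see e.g.\ \cite{GM96}).

\begin{definition}[pattern class]
Put a formula into negation normal form. The \emph{pattern} of an occurrence of an atom is the word over $\{\forall,\exists\}$ that lists the quantifiers in whose scope it lies, outermost first. If all patterns belong to a set $\Qcal$, the formula is a \emph{$\Qcal$-formula}. A \emph{pattern class} is a set of words that contains the word $\exists$ and is closed under deleting letters and under interchanging $\forall$ and $\exists$ throughout a word.
\end{definition}

For a pattern class $\Qcal$, the $\Qcal$-formulas include the quantifier-free ones. They are closed under connectives, subformulas and substitution of terms.

\begin{example}
Let $k\geq1$. The words of length at most $k$ form a pattern class, which describes quantifier rank at most $k$. Another class consists of the words with at most $k$ blocks of equal letters. We say that its formulas have \emph{level $k$}. Up to logical equivalence they are the Boolean combinations of prenex $\Sigma_k$-formulas. Level $0$ means quantifier-free.
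\end{example}

A \emph{relational sentence} is a sentence without equality and without function symbols or constants, whose predicate symbols have positive arity. We need two standard facts about structures for a finite set $\Rcal$ of such predicate symbols.

Let $\Pcal$ be a finite nonempty set of words closed under deleting letters. Put $\Pcal_\exists=\{w\mid \exists w\in\Pcal\}$ and $\Pcal_\forall=\{w\mid \forall w\in\Pcal\}$, where $\exists w$ and $\forall w$ denote concatenation. Both are subsets of $\Pcal$ and are closed under deleting letters. We write $(A,\vec a)\Rightarrow_\Pcal(B,\vec b)$ if every $\Pcal$-formula over $\Rcal$ that is true of $\vec a$ in $A$ is true of $\vec b$ in $B$. The next lemma holds both when these formulas may contain equality and when they may not.

\begin{lemma}\label{lem.bf}
Let $(A,\vec a)\Rightarrow_\Pcal(B,\vec b)$. If $\Pcal_\exists\neq\emptyset$, then for every $a\in A$ there is $b\in B$ with $(A,\vec a,a)\Rightarrow_{\Pcal_\exists}(B,\vec b,b)$. If $\Pcal_\forall\neq\emptyset$, then for every $b\in B$ there is $a\in A$ with $(A,\vec a,a)\Rightarrow_{\Pcal_\forall}(B,\vec b,b)$.
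\end{lemma}
\begin{proof}
Up to equivalence there are finitely many $\Pcal$-formulas in the variables $\vec x,x$. Given $a$, let $\chi$ be the conjunction of the $\Pcal_\exists$-formulas true of $\vec a,a$. Then $\exists x\,\chi$ is a $\Pcal$-formula, so it is true of $\vec b$, and we take a witness $b$. Given $b$, let $\chi$ be the disjunction of the $\Pcal_\forall$-formulas false of $\vec b,b$. Then $\forall x\,\chi$ is false of $\vec b$, hence of $\vec a$, and we take a counterexample $a$.
\end{proof}

\begin{lemma}\label{lem.twins}
Let $\Qcal$ be a pattern class and $\psi$ a relational sentence over $\Rcal$ that is not equivalent to a relational $\Qcal$-sentence over $\Rcal$. Then there are structures $A\models\psi$ and $B\models\neg\psi$ with universe $\N$ that satisfy the same $\Qcal$-sentences with equality.
\end{lemma}
\begin{proof}
The relational $\Qcal$-sentences are closed under connectives. By compactness and the L\"owenheim--Skolem theorem, there are at most countable structures $A_0\models\psi$ and $B_0\models\neg\psi$ that agree on them. Let $A=A_0\times\N$ and $B=B_0\times\N$, with relations determined by the first coordinates. This does not change the truth of relational sentences.

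Suppose that tuples $\vec a$ in $A$ and $\vec b$ in $B$ satisfy the same equalities, and that their first coordinates are related by $\Rightarrow_\Pcal$ without equality. Then every $\Pcal$-formula with equality that is true of $\vec a$ is true of $\vec b$. This follows by induction on its negation normal form. At a quantifier, an element already in one tuple is answered by the corresponding element of the other. A new element is answered by an unused copy of the element given by Lemma~\ref{lem.bf}. Taking empty tuples and finite $\Pcal\subseteq\Qcal$ proves the claim, since both universes are countably infinite.
\end{proof}

\section{Proof Schemata and Invariants}

We use the calculus $\LK$ with the rule $\Ecal$, which replaces a term by another according to an instance of a defining equation. Eigenvariables are always ordinary variables. The following is the notion of schema in \cite{LLM25}, taken over our language.

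\begin{definition}[proof schema]\label{def.schema}
A \emph{proof schema} has a finite ordered set of proof symbols. Each symbol $\delta$ has an end-sequent $S(\delta)$, an active parameter $m$, passive parameters, and two derivations: a \emph{base derivation} of $S(\delta)\{m\leftarrow0\}$ and a \emph{step derivation} of $S(\delta)\{m\leftarrow s(m)\}$. Their leaves are
\begin{itemize}
\item axioms $A\vdash A$,
\item calls $S(\delta')\Psi$, where $\delta'<\delta$ and $\Psi$ replaces parameters by arithmetical terms whose variables are parameters,
\item in the step derivation only, the recursive call $S(\delta)$.
\end{itemize}
A symbol without a recursive call may instead have a single derivation of $S(\delta)$. The end-sequent of the schema is that of its greatest symbol.

An \emph{extended proof schema} may use as further leaves all instances of the equality axioms, of the equations in $\Ecal$, and of the successor axioms $s(x)=0\vdash{}$ and $s(x)=s(y)\vdash x=y$. It may also use every quantifier-free arithmetical sequent that has no ordinary variables and is true in $\N$ for all values of its parameters.
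\end{definition}

We will construct proof schemata and prove lower bounds for extended ones. The induction formula of a proof symbol is its end-sequent without the side formulas. A step derivation may, however, quantify a free variable of the recursive call, and then the induction hypothesis is used for all values of that variable.

\begin{definition}[invariant]\label{def.inv}
Let $\delta$ be a symbol with a recursive call and with active parameter $m$. Let $\vec y$ be the variables that are free in $S(\delta)$ and serve as eigenvariables in the step derivation. Delete from $S(\delta)$ all formulas in which neither $m$ nor a variable of $\vec y$ is free, and let $\Pi\vdash\Lambda$ be the remaining sequent. The \emph{invariant} of $\delta$ is $\forall\vec y\,(\bigwedge\Pi\to\bigvee\Lambda)$.
\end{definition}

\begin{example}\label{ex.tree}
Let $T$ be a free predicate symbol and $l,r,\circ$ free function symbols. Let $\Gamma_T$ consist of the universal closures of
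\begin{align}
&T(0,u,u),\tag{A1}\\
&T(i,l(u),y)\land T(i,r(u),z)\to T(s(i),u,y\circ z).\tag{A2}
\end{align}
Put $G(t)=\forall u\exists y\,T(t,u,y)$. We define a proof symbol $\delta_2$ with end-sequent $\Gamma_T\vdash G(m)$. The sequents $\Gamma_T\vdash G(0)$ and $\Gamma_T,G(m)\vdash G(s(m))$ are logically valid, so they have cut-free $\LK$-proofs. The first of these is the base derivation, and the step derivation is
\begin{prooftree}
\AxiomC{$\delta_2\colon\ \Gamma_T\vdash G(m)$}
\AxiomC{$\Gamma_T,G(m)\vdash G(s(m))$}
\RightLabel{$cut,c_l^*$}
\BinaryInfC{$\Gamma_T\vdash G(s(m))$}
\end{prooftree}
The invariant is $G(m)$, whose pattern is $\forall\exists$.
\end{example}

Our lower bounds are semantic. Let $\Nfull$ be the structure on $\N$ with a symbol for every function and every relation. In a model $M$ of $\Th(\Nfull)$, \emph{definable} means definable with constants from $M$. Every definable subset of $M$ satisfies induction.

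\begin{definition}[$\Qcal$-model]
A \emph{$\Qcal$-model} consists of a structure $K$ for the schematic language, a model $M$ of $\Th(\Nfull)$, and an injection $k\mapsto\bar k$ from $M$ into $K$, whose values are called \emph{numerals}. We require:
\begin{enumerate}
\item[(M1)] $K$ interprets $=$ as identity and satisfies $\Ecal$ and the successor axioms.
\item[(M2)] On numerals, $0$, $s$ and the arithmetical symbols act as they do in $M$.
\item[(M3)] For every $\Qcal$-formula $\varphi$ and all $\vec u$ in $K$, the set of all $(k_1,\ldots,k_q)$ with $K\models\varphi(\bar k_1,\ldots,\bar k_q,\vec u)$ is definable in $M$.
\end{enumerate}
An assignment is \emph{admissible} if it maps the parameters to numerals. A sequent is \emph{valid in $K$} if it is true under all admissible assignments.
\end{definition}

\begin{lemma}\label{lem.sound}
If all invariants of an extended proof schema are $\Qcal$-formulas, its end-sequent is valid in every $\Qcal$-model.
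\end{lemma}
\begin{proof}
By (M1) and (M2), all leaves other than calls are valid, and the replacements $\Psi$ preserve validity. The rules are sound in the following sense. If a set of assignments is closed under changing the eigenvariables of a derivation and makes all its leaves true, then it makes its end-sequent true.

We show that each $S(\delta)$ is valid, by induction on the order of the proof symbols. If $\delta$ has no recursive call this is immediate, as every element of $M$ is $0$ or a successor. Otherwise let $m$ and $\vec y$ be as in Definition~\ref{def.inv}, and fix an admissible assignment $\alpha$. For $k\in M$, let $Y_k$ be the set of admissible assignments that map $m$ to $\bar k$ and agree with $\alpha$ on the free variables of $S(\delta)$ other than $m$ and $\vec y$. This set is closed under changing the eigenvariables of the step derivation.

Let $X$ be the set of those $k$ for which $S(\delta)$ is true throughout $Y_k$. The formulas deleted in Definition~\ref{def.inv} have constant truth values on $\bigcup_kY_k$. So either $X=M$, or $X$ is the set defined by the invariant under $\alpha$. By (M3), $X$ is definable in $M$. The base derivation gives $0\in X$, and the step derivation shows that $k\in X$ implies $k+1\in X$. Hence $X=M$, and $S(\delta)$ is true under $\alpha$.
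\end{proof}

\section{Simulation of First-Order Sentences Through Proof Schemata}

Consider a chain of structures, each isomorphic to the next, in which the first satisfies $\psi$ and the $n$-th does not. This is refuted by induction with the invariant ``the $m$-th structure satisfies $\psi$''. If the isomorphisms were given by function symbols, however, they could be composed by primitive recursion as in Example~\ref{ex.intro}, and the induction would not have to mention $\psi$. We therefore give access to the neighbors of an element $x$ only through a $y$ with $T(n,x,y)$. Example~\ref{ex.tree} proves that such a $y$ exists, but we will see that no term computes it.

\begin{definition}[chain sequent]\label{def.chain}
Let $\psi$ be a relational sentence and $\Rcal$ its set of predicate symbols. Take a prenex form of $\psi$ and the dual prenex form of $\neg\psi$, and let $\forall\vec x\,\chi_0$ and $\forall\vec x\,\chi_1$ be their Skolem forms. Let $\Scal_0$ and $\Scal_1$ be the two disjoint sets of Skolem symbols, each enlarged by a new constant. With new free symbols $D,E,\up,\dn$, let $\Gamma_\psi$ consist of $\Gamma_T$ and the closures of the following formulas by universal quantifiers over their ordinary variables. The only parameter is $n$.
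\begin{align}
&D(i,x)\land T(n,x,y)\to D(s(i),\up(y))\land E(x,\up(y)),\tag{A3}\\
&D(s(i),x)\land T(n,x,y)\to D(i,\dn(y))\land E(\dn(y),x),\tag{A4}\\
&\textstyle\bigwedge_jE(x_j,y_j)\to(R(\vec x)\leftrightarrow R(\vec y))\quad\text{for }R\in\Rcal,\tag{A5}\\
&\textstyle\bigwedge_jD(0,x_j)\to\chi_0(\vec x),\qquad D(0,f(\vec z))\quad\text{for }f\in\Scal_0,\tag{A6}\\
&\textstyle\bigwedge_jD(n,x_j)\to\chi_1(\vec x),\qquad D(n,f(\vec z))\quad\text{for }f\in\Scal_1.\tag{A7}
\end{align}
The \emph{chain sequent} $S_\psi$ is $\Gamma_\psi\vdash{}$.
\end{definition}

We read $D(i,x)$ as ``$x$ belongs to the $i$-th structure'' and $E$ as the link between consecutive structures. The free symbols can be avoided at the price of one free variable.

\begin{definition}[arithmetical chain sequent]\label{def.ar}
For each free function or predicate symbol $Z$ of $\Gamma_\psi$ introduce a new arithmetical function symbol $Z^*$ by
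$$Z^*(\vec x,0)=0,\qquad Z^*(\vec x,s(y))=Z^*(\vec x,y).$$
Let $c$ be a new ordinary variable. Replace each application $f(\vec t\,)$ of a free function symbol by $f^*(\vec t,c)$, and each atom $P(\vec t\,)$ by $P^*(\vec t,c)=0$. This turns $\Gamma_\psi$ into $\Gamma^\arith_\psi$ and $S_\psi$ into $S^\arith_\psi$.
\end{definition}

The sequent $S^\arith_\psi$ is in the language of primitive recursive arithmetic. It would be easy to prove by induction on $c$, which shows that all its atoms are true. But a schema cannot recur on $c$, just as it cannot recur on a Skolem constant. Neither $S_\psi$ nor $S_\psi^\arith$ has strong quantifiers.

\begin{theorem}\label{thm.main}
Let $\psi$ be a relational sentence over $\Rcal$, let $S$ be $S_\psi$ or $S^\arith_\psi$, and let $\Qcal$ be a pattern class.
\begin{enumerate}
\item If $\forall\exists\in\Qcal$ and $\psi$ is logically equivalent to a relational $\Qcal$-sentence over $\Rcal$, then $S$ has a proof schema whose invariants and cut formulas are $\Qcal$-formulas.
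\item If $S$ has an extended proof schema whose invariants are $\Qcal$-formulas, with arbitrary cuts, then $\psi$ is logically equivalent to a relational $\Qcal$-sentence over $\Rcal$.
\end{enumerate}
\end{theorem}

We prove the first part now and the second in the next section.

\begin{proof}[Proof of part 1]
Let $\varphi$ be a relational $\Qcal$-sentence equivalent to $\psi$. For a formula $\chi$ over $\Rcal$, let $\chi^t$ be its relativization to $\{x\mid D(t,x)\}$. Then $\varphi^t$ is a $\Qcal$-formula. We claim that the sequents
$$\Gamma_\psi\vdash\varphi^0,\qquad\Gamma_\psi,\varphi^n\vdash{},\qquad\Gamma_\psi,G(n),\varphi^m\vdash\varphi^{s(m)}$$
are logically valid. By (A6), the set $\{x\mid D(0,x)\}$ is nonempty, is closed under $\Scal_0$ and satisfies the Skolem form of $\psi$. This gives the first sequent, and (A7) gives the second in the same way.

For the third, assume $\Gamma_\psi$ and $G(n)$. By (A3), every $x$ with $D(m,x)$ has a $y$ with $D(s(m),y)$ and $E(x,y)$. By (A4), every $y$ with $D(s(m),y)$ has an $x$ with $D(m,x)$ and $E(x,y)$. Starting from (A5), an induction on equality-free formulas $\chi$ over $\Rcal$ therefore yields
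\begin{equation}\label{eq.pres}
\textstyle\bigwedge_j\bigl(D(m,x_j)\land D(s(m),y_j)\land E(x_j,y_j)\bigr)\to\bigl(\chi^m(\vec x)\leftrightarrow\chi^{s(m)}(\vec y)\bigr).
\end{equation}
This proves the claim. The three sequents thus have cut-free $\LK$-proofs, in which we treat the parameters as constants.

Let $\delta_0>\delta_1>\delta_2$, with $\delta_2$ from Example~\ref{ex.tree}. The symbol $\delta_1$ has the end-sequent $\Gamma_\psi\vdash\varphi^m$, with $m$ active and $n$ passive. Its base derivation is the proof of the first sequent. Its step derivation takes the proof of the third sequent, cuts $G(n)$ against the call $S(\delta_2)\{m\leftarrow n\}$, and cuts $\varphi^m$ against the recursive call. The symbol $\delta_0$ has the single derivation
\begin{prooftree}
\AxiomC{$\delta_1\{m\leftarrow n\}\colon\ \Gamma_\psi\vdash\varphi^n$}
\AxiomC{$\Gamma_\psi,\varphi^n\vdash{}$}
\RightLabel{$cut,c_l^*$}
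\BinaryInfC{$\Gamma_\psi\vdash{}$}
\end{prooftree}
All invariants and cut formulas have the form $G(t)$ or $\varphi^t$. The replacement of Definition~\ref{def.ar} turns this schema into one for $S^\arith_\psi$. It changes no pattern, and $c$ is never an eigenvariable.
\end{proof}

\section{Models for Restricted Invariants}\label{sec.model}

Throughout this section we assume that $\psi$ is not equivalent to a relational $\Qcal$-sentence over $\Rcal$. We fix $A$ and $B$ as in Lemma~\ref{lem.twins}, together with interpretations of $\Scal_0$ in $A$ and of $\Scal_1$ in $B$ that satisfy the two Skolem forms. We will build a $\Qcal$-model of $\Gamma_\psi$. It contains a chain of nonstandard length that begins with $A$ and ends with $B$, although consecutive members are equal. We first study chains of standard length.

\begin{definition}[vertices and trees]
A \emph{vertex} is a pair $\langle i,a\rangle$ of natural numbers, with \emph{layer} $i$ and \emph{label} $a$. Its \emph{neighbors} are $\langle i+1,a\rangle$ and, if $i>0$, $\langle i-1,a\rangle$. Let $U$ be the set of formal terms built from $0$ and vertices by $s,l,r,\circ$ in which at most one vertex occurs, possibly many times. Each $u\in U$ is uniquely of the form $s^k(b)$, where $b$ does not begin with $s$. We put $\base(u)=b$ and $\hgt(u)=k$, and we write $\bar k$ for the numeral $s^k(0)$. Finally,
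$$\tau_0(u)=u,\qquad\tau_{j+1}(u)=\tau_j(l(u))\circ\tau_j(r(u)).$$
\end{definition}

\begin{definition}[standard chain]
Let $\nu\geq1$ and let $J\subseteq\N$ be finite, with $0\in J$ and $\nu\notin J$. Layer $i$ \emph{carries} $A$ if $i\in J$, and $B$ otherwise. The \emph{key} of a vertex $v$ is $\tau_\nu(v)$. The structure $K(\nu,J)$ has universe $U$ and is defined as follows.
\begin{itemize}
\item $0,s,l,r$ are the term constructors. So is $\circ$, except that its value is $0$ if its arguments contain different vertices.
\item If $y$ is the key of $\langle i,a\rangle$, then $\up(y)=\langle i+1,a\rangle$ and, for $i>0$, $\dn(y)=\langle i-1,a\rangle$. All other values of $\up$ and $\dn$ are $0$.
\item For $f\in\Scal_0$ let $f(\vec u)=\langle0,f^A(\vec a)\rangle$, where $a_j$ is the label of $u_j$ if $u_j$ is a vertex of layer $0$, and $a_j=0$ otherwise. The symbols of $\Scal_1$ are interpreted likewise, with $B$ and layer $\nu$.
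\item $D$ consists of the pairs $(\bar\imath,\langle i,a\rangle)$, $E$ of the pairs $(\langle i,a\rangle,\langle i+1,a\rangle)$, and $T$ of the triples $(\bar\jmath,u,\tau_j(u))$.
\item $R\in\Rcal$ holds of $\vec u$ iff these are vertices of one layer and their labels satisfy $R$ in the structure carried by that layer.
\item Free symbols not in $\Gamma_\psi$ denote the constant function $0$ or the empty relation.
\item $Z^*(\vec u,w)=0$ if $w$ is a numeral. If it is not, then $f^*(\vec u,w)=f(\vec u)$ for a function symbol $f$, while for a predicate symbol $P$ the value $P^*(\vec u,w)$ is $0$ if $P(\vec u)$ holds and $s(0)$ otherwise.
\item All other defined symbols are interpreted by recursion on the height of the last argument. The first equation of \eqref{eq.rec} is used at every argument of height $0$, and the second at successors.
\end{itemize}
\end{definition}

By inspection, $K(\nu,J)$ satisfies $\Ecal$ and the successor axioms, and the arithmetical symbols have their usual meaning on numerals. For $n=\bar\nu$ it satisfies all of $\Gamma_\psi$ except (A5). With $c=l(0)$, the replacement of Definition~\ref{def.ar} changes no value of a term or atom.

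We next show that a term cannot move far along the chain. The \emph{basic operations} are the identity, $\base$, $0$, $s$, the free function symbols and the starred symbols. A \emph{program} has finitely many registers holding elements of $U$. It is built from assignments $z:=o(z_1,\ldots,z_q)$, with $o$ basic, by sequencing and by loops ``repeat $\hgt(z)$ times'', where the number of rounds is fixed on entry. Registers other than the input registers initially hold $0$.

Every term is computed by a program that does not depend on $\nu$ and $J$. Composition of terms only needs some more registers. For a recursion \eqref{eq.rec}, given programs for $\vec h$ and $\vec g$, we use
$$y':=\base(y);\quad\vec z:=\vec h(\vec x);\quad\text{repeat }\hgt(y)\text{ times }\bigl(\vec z:=\vec g(\vec x,y',\vec z);\ y':=s(y')\bigr).$$
The following lemma is the argument of Paterson and Hewitt \cite{PH70}, adapted to our operations.

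\begin{lemma}\label{lem.pebble}
Let a program with at most $\nu$ registers run in $K(\nu,J)$. If a register ever holds the key of a vertex $v$, then $v$ occurs in the input.
\end{lemma}
\begin{proof}
Suppose that $v$ does not occur in the input. Consider the terms $\tau_j(w(v))$, where $0\leq j\leq\nu$ and $w$ is a word of length $\nu-j$ over $\{l,r\}$. They are pairwise distinct. They are the nodes of a complete binary tree of height $\nu$, whose root is the key of $v$ and in which the children of an inner node are its two immediate subterms.

Call a node \emph{held} if it is the base of the content of a register. Initially no node is held, and an assignment makes at most one new node held. An inner node can become held only by an application of $\circ$ or $\circ^*$ to its two children. Indeed, the result of any other basic operation has as its base either the base of an argument, or $0$, or a vertex, or a term beginning with $l$ or $r$.

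Since the root is eventually held, there is a first assignment after which every branch from the root to a leaf contains a held node. Before this assignment some branch $\pi$ contained none, so the newly held node lies on $\pi$. It is the leaf of $\pi$, because otherwise its child on $\pi$ would have been held before. Thus, after the assignment, no inner node of $\pi$ is held. Each of the $\nu$ disjoint subtrees that branch off $\pi$ must therefore contain a held node. Together with the leaf of $\pi$, this makes $\nu+1$ held nodes, which exceeds the number of registers.
\end{proof}

\begin{definition}[matching]
A set $V$ of vertices \emph{covers} a tuple $\vec u$ if it contains all vertices of the layers $0$ and $\nu$, and every vertex occurring in $\vec u$ together with its neighbors. A \emph{matching} from $K(\nu,J)$ to $K(\nu,J')$ is an injective map $\theta$ from such a set $V$ into the vertices that preserves layers, is the identity on the layers $0$ and $\nu$, and preserves $E$, the relations of $\Rcal$ and their complements.
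\end{definition}

Let $U[V]$ be the set of elements of $U$ that contain no vertex outside $V$. We extend $\theta$ to $U[V]$ by substitution. The extension is injective, fixes numerals and preserves heights. It preserves all predicates and their complements, and it commutes with all basic operations except possibly $\up$, $\dn$ and their starred forms.

\begin{lemma}\label{lem.local}
For every term $t(\vec x)$ there is a number $p$ with the following property. Let $\nu\geq p$, and let $\theta$ be a matching from $K(\nu,J)$ to $K(\nu,J')$ whose domain $V$ covers $\vec u$. Then $t^{K(\nu,J)}(\vec u)\in U[V]$ and
$$\theta\bigl(t^{K(\nu,J)}(\vec u)\bigr)=t^{K(\nu,J')}(\theta\vec u).$$
\end{lemma}
\begin{proof}
Let $p$ be the number of registers of a program for $t$. We show by induction on the steps that its run on $\vec u$ stays in $U[V]$ and that $\theta$ maps it to the run on $\theta\vec u$. Corresponding loops have equal length, since $\theta$ preserves heights. It remains to consider an application of $\up$ or $\dn$, possibly starred, to an element $y$. If $y$ is not a key, then neither is $\theta y$, and both results are $0$. If $y$ is the key of $v$, then $\theta y$ is the key of $\theta v$. By Lemma~\ref{lem.pebble}, $v$ occurs in $\vec u$, so its neighbors lie in $V$. As $\theta$ preserves layers and $E$, it maps them to the corresponding neighbors of $\theta v$.
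\end{proof}

We now pass to nonstandard chains. Code the elements of $U$ and the finite sets $J$ by numbers. The interpretation of each symbol in $K(\nu,J)$ is then a function or relation of $\Nfull$, with $\nu$ and $J$ as additional arguments. Every model $M$ of $\Th(\Nfull)$ therefore has its own structures $K^M(\nu,J)$ on a universe $U^M$. Their layers carry the elementary extensions $A^M$ and $B^M$ of $A$ and $B$. Lemma~\ref{lem.local} holds in $M$ for matchings with finitely many vertices outside the layers $0$ and $\nu$, because for each term and each fixed number of such vertices it is a sentence of $\Th(\Nfull)$.

\begin{definition}[nonstandard chain]
Let $M\models\Th(\Nfull)$ and $\nu\in M$. A \emph{coloring} is a set $I\subseteq M$ such that
$$0\in I,\qquad\nu\notin I,\qquad\forall i\,(i\in I\leftrightarrow i+1\in I).$$
For a tuple $\vec u$ in $U^M$, let $L(\vec u)$ be the finite set consisting of $0$, $\nu$ and the layers of the vertices in $\vec u$ and of their neighbors. The structure $K_I$ has universe $U^M$. In it, each function or predicate symbol has at $\vec u$ the value that it has in $K^M(\nu,I\cap L(\vec u))$.
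\end{definition}

A coloring exists exactly when $\nu$ is nonstandard, and then the standard numbers form one. In particular, $\nu$ exceeds all the bounds $p$ of Lemma~\ref{lem.local}. The set $I$ is not definable in $M$, but its finite subsets are coded in $M$, so the definition makes sense. Moreover, the size of $L(\vec u)$ is bounded in terms of the length of $\vec u$. Hence $K_I$ is interpreted in $(M,\nu,I)$ by first-order formulas that do not depend on $M$, $\nu$ or $I$.

\begin{lemma}\label{lem.axioms}
For every coloring $I$, the structure $K_I$ satisfies (M1) and (M2). For $n=\bar\nu$ and $c=l(0)$ it satisfies $\Gamma_\psi$ and $\Gamma^\arith_\psi$.
\end{lemma}
\begin{proof}
Let $L\supseteq L(\vec u)$ be finite. The identity on the least set covering $\vec u$ is a matching from $K^M(\nu,I\cap L(\vec u))$ to $K^M(\nu,I\cap L)$. So every predicate symbol, and by Lemma~\ref{lem.local} every function symbol, has the same value at $\vec u$ in these two structures. Induction on terms now gives:
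\begin{quote}
$(*)$ For every quantifier-free formula and every tuple $\vec u$, the truth value at $\vec u$ is the same in $K_I$ and in $K^M(\nu,I\cap L)$, for all sufficiently large finite sets $L\subseteq M$.
\end{quote}
Thus the universal statements that hold in all standard chains hold in $K_I$. This proves everything except (A5). Suppose that $E(x_j,y_j)$ holds for all $j$. If the $x_j$ do not lie in one layer, then neither do the $y_j$, and $R(\vec x)$ and $R(\vec y)$ are both false. Otherwise $\vec x$ and $\vec y$ have the same labels and lie in layers $i$ and $i+1$. These carry the same structure, because $I$ is a coloring.
\end{proof}

It remains to prove (M3). We first show that a $\Qcal$-formula depends on the coloring only at the layers of its arguments.

\begin{lemma}\label{lem.invariance}
Let $M\models\Th(\Nfull)$ and $\nu\in M$. Let $I$ and $I'$ be colorings that agree on the layers of the vertices occurring in $\vec u$. Then $\vec u$ satisfies the same $\Qcal$-formulas in $K_I$ and in $K_{I'}$.
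\end{lemma}
\begin{proof}
Two layers belong to the same \emph{segment} if their distance is standard. A coloring is constant on each segment. Call a segment \emph{fixed} if $I$ and $I'$ agree on it. The segments of $0$, of $\nu$ and of the vertices in $\vec u$ are fixed. For any other segment $\beta$, let $C_\beta$ and $C'_\beta$ be the structures its layers carry under $I$ and under $I'$. One of them is $A^M$ and the other is $B^M$.

Let $\Pcal\subseteq\Qcal$ be finite, nonempty and closed under deleting letters. Say that tuples $\vec w$ and $\vec w'$ in $U^M$ are \emph{$\Pcal$-related} if the following conditions hold.
\begin{enumerate}
\item If $w_j$ contains no vertex, or a vertex of a fixed segment, then $w'_j=w_j$.
\item Otherwise $w'_j$ arises from $w_j$ by replacing its vertex $\langle i_j,a_j\rangle$ by a vertex $\langle i_j,a'_j\rangle$.
\item For every segment $\beta$ that is not fixed, $(C_\beta,(a_j)_{i_j\in\beta})\Rightarrow_\Pcal(C'_\beta,(a'_j)_{i_j\in\beta})$ holds for formulas with equality.
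\end{enumerate}
By the choice of $A$ and $B$, the tuple $\vec u$ is $\Pcal$-related to itself. We claim that for $\Pcal$-related tuples, every $\Pcal$-formula in negation normal form that is true of $\vec w$ in $K_I$ is true of $\vec w'$ in $K_{I'}$. The lemma follows, since the $\Qcal$-formulas are closed under negation. We prove the claim for all $\Pcal$ by induction on the formula. Conjunction and disjunction are immediate.

\emph{Literals.} Let $V$ be the least set covering $\vec w$. Define $\theta$ on $V$ as the identity in fixed segments, and in the other segments by
$$\theta\langle i_j+e,a_j\rangle=\langle i_j+e,a'_j\rangle\qquad(e=-1,0,1).$$
Since $\Pcal$ contains the empty word, condition 3 makes $a_j\mapsto a'_j$ a partial isomorphism from $C_\beta$ to $C'_\beta$ within each such segment $\beta$. Hence $\theta$ is well defined and injective. The relations $E$ and $R\in\Rcal$ only connect vertices of one segment, so $\theta$ preserves them and their complements. Thus, for all sufficiently large finite $L$, it is a matching from $K^M(\nu,I\cap L)$ to $K^M(\nu,I'\cap L)$, and $\theta\vec w=\vec w'$. By Lemma~\ref{lem.local}, $\theta$ maps the values of the terms of the literal in the first structure to their values in the second. It also preserves equality, the predicates and their complements. Now apply $(*)$ to both sides.

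\emph{Quantifiers.} Let $\exists x\,\chi$ be true of $\vec w$ in $K_I$, with witness $w$. Then $\chi$ is a $\Pcal_\exists$-formula. If $w$ contains no vertex, or a vertex of a fixed segment, put $w'=w$. Otherwise $w$ contains exactly one vertex $\langle i,a\rangle$, in a segment $\beta$ that is not fixed. Apply Lemma~\ref{lem.bf} to condition 3 for $\beta$ and to the element $a$. This gives a label $a'$, and we obtain $w'$ from $w$ by replacing $\langle i,a\rangle$ by $\langle i,a'\rangle$. Since $\Pcal_\exists\subseteq\Pcal$, in both cases the tuples $\vec w,w$ and $\vec w',w'$ are $\Pcal_\exists$-related. By the induction hypothesis, $w'$ is a witness in $K_{I'}$. For $\forall x\,\chi$ we start with an arbitrary $w'$ and find $w$ in the same way, using the second half of Lemma~\ref{lem.bf}.
\end{proof}

A predicate on which a formula does not depend can be removed by Craig's interpolation theorem \cite{Craig57}. We apply this familiar argument to the coloring. It is the reason why Lemma~\ref{lem.invariance} was proved for all models $M$.

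\begin{lemma}\label{lem.definable}
For every coloring $I$, the structure $K_I$ satisfies (M3).
\end{lemma}
\begin{proof}
Let $\varphi(x_1,\ldots,x_q)$ be a $\Qcal$-formula. Extend the language of $\Nfull$ by constants $\nu,u_1,\ldots,u_q$ and a unary predicate $I$. By the uniform interpretation of $K_I$, there is a sentence $\Phi(I)$ expressing $K_I\models\varphi(\vec u)$. For $\varepsilon\subseteq\{1,\ldots,q\}$, let $\mathrm{Col}_\varepsilon(I)$ be the sentence saying that $I$ is a coloring, that all $u_j$ belong to $U$, and that $u_j$ contains a vertex with layer in $I$ exactly when $j\in\varepsilon$. Lemma~\ref{lem.invariance} gives
$$\Th(\Nfull),\ \mathrm{Col}_\varepsilon(I),\ \Phi(I)\ \models\ \mathrm{Col}_\varepsilon(I')\to\Phi(I').$$
By compactness and interpolation there is a sentence $\eta_\varepsilon(\nu,\vec u)$, containing neither $I$ nor $I'$, that follows from the left side and implies the right side. Taking $I'=I$, we see that $\Th(\Nfull)$ and $\mathrm{Col}_\varepsilon(I)$ imply $\Phi(I)\leftrightarrow\eta_\varepsilon(\nu,\vec u)$.

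Now keep some of the $u_j$ fixed and let the others range over the numerals. Numerals contain no vertex, so the same $\varepsilon$ applies to all these tuples. The formula $\eta_\varepsilon$ therefore defines the required set in $M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.main}, part 2]
Suppose that $\psi$ is not equivalent to a relational $\Qcal$-sentence over $\Rcal$. Take a model $M$ of $\Th(\Nfull)$ with a nonstandard element $\nu$, and let $I$ be the set of standard numbers. By Lemmas~\ref{lem.axioms} and~\ref{lem.definable}, $K_I$ is a $\Qcal$-model in which neither $S_\psi$ nor $S^\arith_\psi$ is valid. By Lemma~\ref{lem.sound}, neither sequent has an extended proof schema whose invariants are $\Qcal$-formulas.
\end{proof}

\section{Limits of Schematic Cut-Elimination}

Theorem~\ref{thm.main} reduces questions about invariants to questions about definability in pure logic. We apply it to the sentences
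$$\psi_q=\forall x_1\exists x_2\forall x_3\cdots\,W(x_1,\ldots,x_q)$$
with $q$ alternating quantifiers. For these, $\Gamma_{\psi_q}$ amounts to a finite set of Horn clauses.

\begin{lemma}\label{lem.level}
Let $k\geq1$. Then $\psi_{k+1}$ is not equivalent to a relational sentence of level $k$. The same holds for $\psi_{k+1}\land\varphi$, if $\varphi$ is a satisfiable relational sentence that does not contain $W$.
\end{lemma}
\begin{proof}
As $\varphi$ has no equality, it has a model $C$ with universe $\N$. For the first claim let $C$ be $\N$ without relations. By the relativized hierarchy theorem \cite{Rogers67}, some set $X$ is $\Pi^0_{k+1}$ in $C$ but not $\Sigma^0_{k+1}$ in $C$. Write $X=\{e\mid(C,W_e)\models\psi_{k+1}\}$, with relations $W_e$ uniformly recursive in $C$. An equivalent sentence of level $k$ would make $X$ a Boolean combination of sets that are $\Sigma^0_k$ in $C$. Then $X$ would be $\Sigma^0_{k+1}$ in $C$.
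\end{proof}

\begin{theorem}\label{thm.hierarchy}
Let $k\geq1$.
\begin{enumerate}
\item $S_{\psi_{k+1}}$ has a proof schema with invariants of level $k+1$, but no extended proof schema with invariants of level $k$.
\item $S_{\psi_{k+2}}$ has a proof schema with cuts of level $k+1$, but no extended proof schema with cuts of level $k$.
\end{enumerate}
The same holds for the arithmetical chain sequents.
\end{theorem}
\begin{proof}
Part 1 follows from Theorem~\ref{thm.main} and Lemma~\ref{lem.level}.

For the lower bound in part 2, consider an extended schema of any chain sequent whose cuts have level $k$. Discard the proof symbols that cannot be reached from the greatest one. Apart from its terms, each formula in a derivation is a subformula of a cut formula or of a formula in the end-sequent of that derivation. Going down the order of the proof symbols, we find that all formulas of the schema have level $k$. An invariant adds at most one block of quantifiers, so all invariants have level $k+1$. For $S_{\psi_{k+2}}$ this is excluded by part 1.

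For the upper bound, write $\psi=\psi_{k+2}=\forall x\,\chi(x)$. Let $H(t,x)$ be the formula $D(t,x)\to\chi^t(x)$, which has level $k+1$, and let $\Gamma'$ be $\Gamma_\psi,G(n)$. Suppose that $\Gamma'\vdash H(t,x)$ has been derived, that $x$ is not free in $H'$, and that
$$\Gamma'\vdash\exists x\,C\qquad\text{and}\qquad\Gamma',C,H(t,x)\vdash H'$$
are logically valid. Then $\Gamma'\vdash H'$ follows by a cut on $H(t,x)$, an inference $\exists_l$ and a cut on $\exists x\,C$. We use this in two ways.
\begin{enumerate}
\item[(i)] We pass from $H(m,x)$ to $H(s(m),y)$, taking for $C$ the formula $D(s(m),y)\to D(m,x)\land E(x,y)$. The two sequents are valid by (A4) and \eqref{eq.pres}.
\item[(ii)] We pass from $H(t,x)$ to $H(t,u)$, where the term $u$ does not contain $x$. Here $C$ is the formula $(D(t,u)\to D(t,x))\land\forall\vec z\,(W(x,\vec z)\to W(u,\vec z))$, which holds for $x=u$.
\end{enumerate}
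In both cases $\exists x\,C$ has level $2$, and $2\leq k+1$.

Now give $\delta_1$ the end-sequent $\Gamma_\psi\vdash H(m,x)$. Its base case is logically valid. Its step derivation applies (i) to the recursive call and then uses (ii) to return from $y$ to $x$. The symbol $\delta_0$ calls $\delta_1$ at $n$ and uses (ii) to obtain $H(n,e)$, where $e\in\Scal_1$ is the Skolem constant for the first quantifier of $\neg\psi$. It ends with a cut against the logically valid sequent $\Gamma_\psi,H(n,e)\vdash{}$. In both derivations $G(n)$ is cut against a call of $\delta_2$. All cuts have level $k+1$, and the replacement of Definition~\ref{def.ar} gives the arithmetical version.
\end{proof}

The last schema uses a free variable of a recursive call as an eigenvariable. If one prefers to forbid this, cuts of level $k$ give invariants of level $k$, and $S_{\psi_{k+1}}$ separates the cut levels $k$ and $k+1$. So the cut hierarchy is strict under either convention.

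One might still hope to eliminate quantified cuts effectively from those schemata that admit it, within a computable bound on the size. This is impossible as well. In the size of a schema we count the defining equations it depends on.

\begin{corollary}\label{cor.undec}
Fix $k\geq0$. Given a proof schema of a sequent without strong quantifiers, it is undecidable whether this sequent has a proof schema with cuts of level $k$. Where such a schema exists, its least size has no computable bound in terms of the size of the given schema. Both statements also hold for invariants in place of cuts, and for arithmetical sequents.
\end{corollary}
\begin{proof}
For a relational sentence $\varphi$ not containing $W$, let $\psi=\psi_{k+3}\land\varphi$. The proof of part 1 of Theorem~\ref{thm.main}, with $\Qcal$ the set of all words, computes a proof schema of $S_\psi$ from $\varphi$. If $\varphi$ is unsatisfiable, so is (A6), and $S_\psi$ has a cut-free $\LK$-proof. If $\varphi$ is satisfiable, Lemma~\ref{lem.level} and Theorem~\ref{thm.main} exclude schemata with invariants of level $k+2$. As in the proof of Theorem~\ref{thm.hierarchy}, they then exclude schemata with cuts of level $k+1$.

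A decision procedure would therefore decide the satisfiability of relational sentences, which is impossible by the theorem of Church and Turing. A computable size bound would give a decision procedure, since up to renaming there are finitely many schemata of each size and they can be listed effectively. The same argument applies to $S^\arith_\psi$.
\end{proof}

The calculus $\PRA$ of \cite{LLM25} consists of $\LK$, the rule $\Ecal$ and the rule
\begin{prooftree}
\AxiomC{$\Gamma\vdash\Delta,F(0)$}
\AxiomC{$\Gamma,F(y)\vdash\Delta,F(s(y))$}
\RightLabel{$ind$}
\BinaryInfC{$\Gamma\vdash\Delta,F(n)$}
\end{prooftree}
Here $F$ is quantifier-free, $n$ is a variable, and $y$ does not occur in $\Gamma,\Delta,F(0)$. Induction variables may not be eigenvariables of $\forall_r$ or $\exists_l$. Lemma~1 of \cite{LLM25} asserts that the end-sequent of every proof schema is provable in this calculus. Its proof applies $ind$ to the formula expressing the end-sequent of a proof symbol, and that formula need not be quantifier-free. The next corollary shows that no other proof is possible.

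\begin{corollary}\label{cor.pra}
The arithmetical sequent $\exists c\,\bigwedge\Gamma^\arith_{\psi_2}\vdash{}$ has a proof schema, but no proof in the calculus $\PRA$ of \cite{LLM25}.
\end{corollary}
\begin{proof}
To obtain the schema, append $\land_l$ and $\exists_l$ inferences to the derivation of $\delta_0$ in Theorem~\ref{thm.main}. Now let $K_I$ be the model of Section~\ref{sec.model} for $\psi_2$ and level $1$. In a $\PRA$-proof, regard the induction variables as parameters. By (M3), the rule $ind$ preserves validity in $K_I$, and so do the other rules. But by Lemma~\ref{lem.axioms} the sequent is false for $n=\bar\nu$.
\end{proof}

This does not affect the translation from $\PRA$ to schemata in \cite{LLM25}, nor the quantifier-free correspondence of \cite{LLM24}.

Finally, stronger recursion on proofs does not remove the obstacle. Consider systems of finitely many proof symbols, each with finitely many derivations of its end-sequent, where the values of the parameters determine which derivation is used. Keep the language, rules and axioms of extended schemata. Allow calls to any symbol, and allow them to instantiate ordinary variables as well. Require only that the resulting call relation on pairs $(\delta,\vec k)$, with $\vec k$ in $\N$, is well-founded. This is the kind of recursion that terminating point transition systems provide \cite{CLL21,LLM26}.

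\begin{corollary}
For $k\geq1$, no such system with cuts of level $k$ proves $S_{\psi_{k+2}}$ or $S^\arith_{\psi_{k+2}}$.
\end{corollary}
\begin{proof}
Suppose that one does, and discard its unreachable symbols. As before, the universal closure of each $S(\delta)$ over its ordinary variables has level $k+1$. Let $K_I$ be the model for $\psi_{k+2}$ and level $k+1$. By (M3), the set of pairs $(\delta,\vec k)$ at which this closure is false is definable in $M$, and by Lemma~\ref{lem.axioms} it is nonempty. The call relation is a well-founded relation of $\Nfull$, so in $M$ every nonempty definable set has a minimal element for it. At a minimal pair, the closures of all leaves of the selected derivation are true. Hence so is the closure of its end-sequent, a contradiction.
\end{proof}

\section{Conclusion}

Primitive recursive definitions can sometimes replace the quantifiers of an inductive lemma. We have shown that for chain sequents they replace none: for pattern classes containing $\forall\exists$, the invariants needed for $S_\psi$ are exactly as complex as $\psi$ itself. In the formalism of \cite{LLM25}, the end-sequents without strong quantifiers therefore form infinite hierarchies, both by invariants and by cuts. Quantifier-free induction on parameters lies at the bottom.

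For the program of extending Herbrand's theorem to arithmetic, this means that a complete cut-elimination method cannot always return a proof schema over the same term language. This remains so if it may keep cuts of some fixed level and use arbitrary well-founded recursion on proofs. The one property of terms that our proof uses is that they are computed with boundedly many registers. Nested recursion on individuals, pairing axioms for ordinary variables and the variable classes of \cite{CLL21,LL25} all go beyond this setting. Our results do not decide the completeness of methods that use them.

\end{document}
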